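# The Worst-Case Cost of Line Search Memory in a Three-Term Liu–Storey Conjugate Gradient Method on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahpeymaii and Rostami combined three-term Liu–Storey directions with a nonmonotone Armijo rule of memory $N$ and weight $\eta$. We determine how the worst-case iteration count of their method N3TCG depends on $N$, when backtracking starts from the unit step and the Armijo constant is below $1/2$. On any fixed, sufficiently wide class of strongly convex functions with Lipschitz gradient, for large $N$ and then small $\varepsilon$, reducing the gradient norm by the factor $\varepsilon$ takes $\Theta\big(N^{1+2\log_2(1-\eta)}(1-\eta)^{-N}\log(1/\varepsilon)\big)$ iterations if $0<\eta<1$, and $\exp(\Theta(2^N))\log(1/\varepsilon)$ iterations if $\eta=1$. Steepest descent with the same line search needs only $O(N\log(1/\varepsilon))$. The upper bounds hold in every dimension. The lower bounds use two variables and also apply to the eigenvalue-based variant MN3TCG.

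**Keywords.** Unconstrained optimization, Conjugate gradient methods, Nonmonotone line search, Worst-case complexity, Lower bounds.

**MSC.** 65K05; 90C25; 90C30; 90C60.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. For iterates $x_{k+1}=x_k+\alpha_kd_k$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Rahpeymaii and Rostami [14] extended the Liu–Storey method [10] by taking $d_0=-g_0$ and

$$d_k=-g_k+\beta_k^{LS}d_{k-1}+t_k\theta_ky_{k-1},\qquad \beta_k^{LS}=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}},\quad \theta_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}.\tag{2}$$

Their method N3TCG has $t_k=1$, and MN3TCG obtains $t_k$ from an eigenvalue analysis. Both use the nonmonotone condition of Ahookhosh, Amini and Peyghami [1],

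$$f(x_k+\alpha_kd_k)\le R_k+\rho\alpha_kg_k^Td_k,\tag{3}$$

in which

$$R_k=\eta_kM_k+(1-\eta_k)f_k,\qquad M_k=\max\{f_j:\ \max(0,k-N)\le j\le k\}.$$

The choice $\eta_k=1$ is the rule of Grippo, Lampariello and Lucidi [8]. Since [14] does not specify a search procedure, we use the usual one: $\alpha_k$ is the largest of $1,\sigma,\sigma^2,\dots$ satisfying (3), for a fixed $\sigma\in(0,1)$.

The convergence theorem of [14] asserts $\liminf\|g_k\|=0$ and gives no rate. The directions of N3TCG coincide with those of the three-term Polak–Ribière–Polyak method of Zhang, Zhou and Li [17], for which Li and Zhou [9] obtained a local linear rate with a monotone search. Das Gupta et al. [7] gave worst-case rates and examples for conjugate gradient methods with exact searches.

For nonmonotone searches, Dai [6] and Zhang and Hager [16] proved linear convergence on strongly convex functions; see also [2, 3], and [5] for complexity bounds. These results assume that $\|d_k\|/\|g_k\|$ is bounded by a given constant. In (2), however, the size of this ratio depends on the line search. We know of no earlier upper or lower bound on the resulting cost of memory.

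Let $K(\varepsilon;N,\eta)$ be the supremum of the first index $k$ at which N3TCG has $\|g_k\|\le\varepsilon\|g_0\|$. The supremum is over all dimensions, all $f\in\mathcal F_{\mu,L}$, all starting points and all weights $\eta_k\in[0,\eta]$. We find absolute constants $0<\mu_0<L_0$ with the following property. If $\mu\le\mu_0$, $L\ge L_0$ and $0<\rho<1/2$, then for large $N$, and $\varepsilon$ small in terms of $N$,

$$\frac{K(\varepsilon;N,\eta)}{\log(1/\varepsilon)}=\begin{cases}\Theta\big(N^{1+2\log_2(1-\eta)}(1-\eta)^{-N}\big),&0<\eta<1,\\[2pt] \exp\big(\Theta(2^N)\big),&\eta=1.\end{cases}\tag{4}$$

Under the same conditions on $\mu,L,\rho$, and for $\eta=1$, a memory of only $\log_2\log(1/\varepsilon)+O(1)$ already makes the worst-case count at least a power of $1/\varepsilon$.

Our examples follow Powell [13] and Mascarenhas [11] in prescribing an orbit and then interpolating a function. Convex counterexamples built from level curves appear in [4], and a self-similar cycle for BFGS appears in [15]. The mechanism specific to (2) is an exact squaring of the direction length.

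Section 2 describes this mechanism. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

**Remark 1.** We normalize $\min f=0$ and put $\kappa=L/\mu$ and $q=1-\eta$. Then $2\mu f_k\le\|g_k\|^2\le2Lf_k$. The letters $c,C$ denote positive constants that may change between occurrences. They and all implied constants depend only on $\mu,L,\sigma,\rho,\eta$. We assume $N\ge1$. A run stops if $g_k=0$, and our estimates concern the indices before it stops.

## 2 Motivation and Properties

For N3TCG, induction gives $g_k^Td_k=-\|g_k\|^2$ and

$$d_{k+1}=-g_{k+1}+\frac{d_ky_k^T-y_kd_k^T}{\|g_k\|^2}\,g_{k+1}.\tag{5}$$

By (3), $f_{k+1}\le M_k$, so $M_k$ is nonincreasing. Define

$$U_k=\frac{\|d_k\|}{\|g_k\|}\ge1,\qquad D_k=\alpha_k\|g_k\|^2,\qquad \gamma_k=\frac{M_k-f_k}{f_k},\qquad A=5\kappa^2.$$

**Lemma 1.** For N3TCG on $f\in\mathcal F_{\mu,L}$, with $\rho\in(0,1)$ and $\eta_k\in[0,1]$, the following hold.

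(a) $\alpha_k\ge c/U_k^2$.

(b) $U_{k+j}\le\big((1+L)U_k\big)^{2^j}$.

(c) $f_{k+1}\ge(1-\kappa/U_k^2)f_k$.

(d) $U_{k+1}^2\le A(1+\gamma_kU_k^2)$.

(e) Suppose $U_j^2\ge W$ for $\max(0,k-N)\le j<k$. If $W\ge2\kappa$, then $1+\gamma_k\le2^N$. If $W\ge2\kappa N$, then $\gamma_k\le2\kappa N/W$.

*Proof.* Every step at most $2(1-\rho)/(LU_k^2)$ satisfies (3), which proves (a). The matrix $d_ky_k^T-y_kd_k^T$ is skew-symmetric with norm at most $\|d_k\|\|y_k\|$. Hence

$$U_{k+1}^2\le1+U_k^2\|y_k\|^2/\|g_k\|^2.\tag{6}$$

Since $\alpha_k\le1$, we have $\|y_k\|\le LU_k\|g_k\|$. Thus $U_{k+1}\le(1+L)U_k^2$, and (b) follows.

Strong convexity gives

$$f_{k+1}\ge f_k-\frac{\|g_k\|\|s_k\|}{U_k}+\frac\mu2\|s_k\|^2.$$

Minimizing the right side over $\|s_k\|$ proves (c). The same inequality yields

$$\frac\mu4\|s_k\|^2\le M_k-f_k+\frac{\|g_k\|^2}{\mu U_k^2}.$$

Therefore $\|y_k\|^2/\|g_k\|^2\le2\kappa^2\gamma_k+4\kappa^2/U_k^2$, and (6) gives (d). Finally, (c) implies $f_k\ge(1-\kappa/W)^NM_k$, which proves (e). □

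For a monotone search, the proof of (d) gives $U_k^2\le A$, an angle bound of the kind due to Polak and Ribière [12]. With memory, the repeated squaring allowed by (b) can actually occur.

To see this, identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Write $d_k=(-1+iu_k)g_k$ with $u_k$ real, so that $u_0=0$. Since $\langle y,g\rangle d-\langle d,g\rangle y=\operatorname{Im}(\bar yd)\,ig$, the iteration becomes

$$x_{k+1}=x_k+\alpha_k(-1+iu_k)g_k,\qquad u_{k+1}=\operatorname{Re}\Big[(u_k-i)\frac{g_{k+1}}{g_k}\Big]-u_k.\tag{7}$$

**Example 1.** The following data satisfy (7) with unit steps.

| $k$ | $x_k$ | $g_k$ | $u_k$ |
|---|---|---|---|
| 1 | $-8-i$ | $-1$ | $0$ |
| 2 | $-7-i$ | $1-16i$ | $16$ |
| 3 | $248+31i$ | $248$ | $3824/257$ |

Given $T>1$, put $T_k=T^{2^{k-3}}$ and $g_3=248$. For $k\ge3$, with upper signs for odd $k$, let

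$$x_k=\Big(1\pm\frac i8\Big)g_k,\qquad u_k=\pm\frac{65T_k-1}{8},\qquad g_{k+1}=T_k(-1\pm8i)g_k.\tag{8}$$

These data also satisfy (7) with unit steps, because

$$\Big(1\mp\frac i8\Big)(-1\pm8i)=\pm\frac{65i}8,\qquad 8T_k-(T_k+1)\frac{65T_k-1}8=-\frac{65T_k^2-1}8.$$

They continue the table when $T=T_*:=2373/1285\approx1.847$. The pair $(x_k,g_k)$ is a positive multiple of $(8+i,\,8)$ for odd $k$, and of $(65i,\,-8+64i)$ for even $k$.

After a step that lands very near the minimizer, rule (3) accepts a climb like (8). The direction then becomes almost orthogonal to the gradient, so the decrease demanded by (3) is negligible. The iterates can therefore return almost to their previous level.

## 3 Convergence Analysis

The upper bounds need only the following assumption.

**Assumption 3.1.** N3TCG is applied to $f\in\mathcal F_{\mu,L}$, where $0<\mu\le L$, with $\sigma,\rho\in(0,1)$ and $0\le\eta_k\le\eta\le1$.

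**Lemma 2.** Under Assumption 3.1, $U_k\le\exp(C2^N)$ for all $k$.

*Proof.* Let $V=C_1^{2^{N+1}}$, where the constant $C_1\ge(1+L)\sqrt{2\kappa}$ is so large that $V^2\ge4\kappa AN$ for all $N$.

Suppose $U_{l+1}>V$. By Lemma 1(b), every index $j\in[l-N,l]$ has $U_j^2>2\kappa$. Parts (d) and (e) then give $U_{l+1}^2\le A2^NU_l^2$. If all these indices even have $U_j>V$, then $\gamma_l\le1/(2A)$, and so

$$U_{l+1}^2\le A+U_l^2/2\le U_l^2.$$

Given $k$, start from the last index $j\le k$ with $U_j\le V$, which exists because $U_0=1$. Between $j$ and $k$, only the first $N+1$ steps can increase $U$. Hence $U_k^2\le V^2(A2^N)^{N+1}$. □

When $\eta<1$, returning near the previous maximum requires many short steps, and these shorten the direction again. The next lemma balances this effect against squaring.

**Lemma 3.** Let Assumption 3.1 hold with $0<\eta<1$. For large $N$ there is $\delta\ge c\,q^{N-2\log_2N}$ such that $M_{k_0+3N+2}\le(1-\delta)M_{k_0}$ for every $k_0$.

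*Proof.* Put

$$p=\lfloor2\log_2N\rfloor-p_0,\qquad m=N+1-p,\qquad \delta=\frac{q^m}{8A},$$

where the integer constant $p_0$ is chosen below. Write $M=M_{k_0}$, and call an index $k$ *high* if $f_k>(1-\delta)M$. It suffices to show that no $k^*\ge k_0+2N+2$ is high.

Suppose that such a $k^*$ is high. Since $M_k$ is nonincreasing, each window $[k-N,k]$ with $k\le k^*$ contains a high index. For $k\ge k_0$, condition (3) gives

$$M-f_{k+1}\ge q(M-f_k)+\rho D_k.\tag{9}$$

Let $k\ge k_0$ and let $k+j$ be high, with $1\le j\le m$. Then $M-f_k\le\delta q^{-j}M$, so $f_k\ge M/2$ and $\gamma_k\le q^{m-j}/(4A)$. For such $k$ and $j$, Lemma 1(d) shows that

$$U_{k+1}^2\ge2A\quad\Longrightarrow\quad U_k^2\ge q^{j-m}U_{k+1}^2.\tag{10}$$

We have $\|g_{k^*-1}\|^2\ge\mu M$, and (9) gives $D_{k^*-1}\le\delta M/\rho$. Hence, for large $N$, Lemma 1(a) and (10) yield

$$W:=U_{k^*-2}^2\ge U_{k^*-1}^2\ge c/\delta\ge\max(2A,2\kappa N).\tag{11}$$

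We prove by backward induction that

$$U_l^2\ge W\qquad\text{for }k^*-N-2\le l\le k^*-2.\tag{12}$$

Take $l<k^*-2$ in this range, and let $b$ be the first high index after $l$. If $b-l\le m$, then (10) gives $U_l^2\ge U_{l+1}^2\ge W$. Otherwise put $e=b-m>l$. Applying (10) with $k=b-j$ for $j=3,\dots,m$ gives

$$U_e^2\ge q^{-(m-2)(m-3)/2}\,W.\tag{13}$$

Let $a$ be the last high index before $b$. Then $a\le l$ and $a\ge b-N-1\ge k_0$, so $e-a\le p$. There are two cases.

*Case (i): $U_j^2\le2\kappa$ for some $j\in[a,e-1]$.* Lemma 1(b) gives $U_e\le\big((1+L)\sqrt{2\kappa}\big)^{2^p}$.

*Case (ii): there is no such $j$.* Lemma 1(c) gives $f_j\ge2^{-p-1}M$ for $j\in[a,e]$. Thus $1+\gamma_j\le2^{p+1}$, and Lemma 1(d) gives $U_e^2\le(A2^{p+1})^pU_l^2$.

In both cases $U_e^2\le\exp(C_22^p)U_l^2$, where $C_2$ depends only on $\mu$ and $L$. Choose $p_0$ with $C_22^{-p_0}\le\frac14\log(1/q)$. Then $U_e^2\le q^{-N^2/4}U_l^2$. For large $N$, comparison with (13) gives $U_l^2\ge W$, which proves (12).

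Now Lemma 1(e) gives $\gamma_{k^*-2}\le2\kappa N/W$, so $U_{k^*-1}^2\le A(1+2\kappa N)$ by Lemma 1(d). This contradicts (11) for large $N$, because $1/\delta$ grows exponentially. □

**Theorem 1.** Let $0<\mu\le L$, $\sigma,\rho\in(0,1)$ and $0<\varepsilon\le1/2$.

(a) If $0<\eta<1$ and $N$ is large, then $K(\varepsilon;N,\eta)\le CN^{1+2\log_2q}\,q^{-N}\log(1/\varepsilon)$.

(b) For every $N\ge1$, $K(\varepsilon;N,1)\le\exp(C2^N)\log(1/\varepsilon)$.

*Proof.* We have $\|g_k\|^2/\|g_0\|^2\le\kappa M_k/M_0$, so (a) follows from Lemma 3.

For (b), let $\bar U$ bound all $U_k$. By smoothness, $\alpha_k\le1$ and Lemma 1(a),

$$f_{k+1}\le\frac{\|g_k\|^2}{2\mu}+\frac L2\bar U^2D_k\le C\bar U^2D_k.$$

Together with $f_{k+1}\le M_k-\rho D_k$, this gives $M_{k+N+1}\le M_k/(1+c\bar U^{-2})$. The number of iterations is therefore at most

$$CN\bar U^2\log(1/\varepsilon).\tag{14}$$

Lemma 2 completes the proof. □

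The derivation of (14) is the familiar argument for bounded directions [6]. It also covers steepest descent, where $\bar U=1$.

## 4 Worst-Case Examples

We construct a planar run that repeats itself, slightly scaled down, every $P$ iterations. The first step is a convex function compatible with Example 1. Homogeneity always refers to positive scalars.

**Lemma 4.** There are absolute constants $0<\mu_0<L_0$ and a function $f^0$ on $\mathbb C$, homogeneous of degree two and $C^\infty$ away from $0$, with the following properties. Away from $0$ it satisfies $2\mu_0I\preceq\nabla^2f^0\preceq\frac12L_0I$. It equals $|x|^2/2$ in the sector $S=\{\pi/10\le\arg x\le2\pi/5\}$. Finally,

$$\nabla f^0(8+i)=8,\quad\nabla f^0(65i)=-8+64i,\quad\nabla f^0(-8-i)=-1,\quad\nabla f^0(-7-i)=1-16i.$$

*Proof.* By Euler's identity, $\nabla f^0(x)=g$ means that the curve $\{f^0=1/2\}$ passes through $x/\sqrt{\langle g,x\rangle}$ with outer normal $g$. The required points $X$ and normals $v$ are listed below. Primes refer to the cyclically next row, and decimals are rounded.

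| $X$ | $v$ | $\langle v,X'-X\rangle$ | $\langle v',X'-X\rangle$ |
|---|---|---|---|
| $1+i/8$ | $1$ | $-0.049$ | $0.010$ |
| $e^{i\pi/10}$ | $e^{i\pi/10}$ | $-0.412$ | $0.412$ |
| $e^{2i\pi/5}$ | $e^{2i\pi/5}$ | $-0.042$ | $0.763$ |
| $i\sqrt{65}/8$ | $-1+8i$ | $-8.062$ | $2.828$ |
| $(-8-i)/\sqrt8$ | $-1$ | $-0.495$ | $0.172$ |
| $(-7-i)/3$ | $1-16i$ | $-4$ | $3.333$ |

The normals turn once counterclockwise, through successive angles smaller than $\pi$. The signs show that $X'-X$ lies in the open cone spanned by $iv$ and $iv'$. Hence

$$X'-X=\int_{\arg v}^{\arg v'}\varrho(\vartheta)\,ie^{i\vartheta}\,d\vartheta$$

for some smooth $\varrho>0$ equal to $1$ near both ends. To obtain it, start with such a function having a very small integral and add suitable positive multiples of two bumps close to the ends. Between the second and third rows take $\varrho\equiv1$.

The resulting arcs form a smooth closed convex curve with radius of curvature $\varrho$, containing the unit circle's arc in $S$. It surrounds $0$, which is interior to the triangle formed by rows 1, 4 and 6. Let $f^0$ be half the square of its gauge. Positive curvature makes $\nabla^2f^0$ positive definite away from $0$. Homogeneity and compactness give the uniform bounds. □

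From now on fix $\sigma\in(0,1)$, $\rho\in(0,1/2)$ and constant weights $\eta_k=\eta\in(0,1]$. Let $p$ be a large odd integer, let $m\ge2$, and put

$$P=p+m,\qquad G=T_*^{2^{p-3}}.$$

We treat two settings together.

- **Setting I:** $\eta<1$, $r=q$, $N=P-1$ and $\Delta=q^m$.
- **Setting II:** $\eta=1$, $r=(1-\sigma)/2$, $m=2$, $P-1\le N\le G/p^2$ and $\Delta=p/G$.

Let $a$ and $h$ be the largest powers of $\sigma$ not exceeding $1/G$ and $r^{2m}/p$, respectively. We assume

$$1/G\le h^{m+1}.\tag{15}$$

All $o(\cdot)$ terms refer to $p\to\infty$ and are uniform in $m$, $N$ and the iteration index. Prescribe the steps

$$\alpha_k=1\quad(0\le k<p),\qquad\alpha_{p+j}=ah^{-j}\le h^2\quad(0\le j<m).\tag{16}$$

These are powers of $\sigma$. The last $m$ steps will follow a zigzag described by

$$\ell_0=1,\qquad\ell_{j+1}=\ell_j+4r^j,\qquad\tau_j=2(-1)^j\sqrt{r^j/\ell_j}.$$

Note that $|1+i\tau_j|^2=\ell_{j+1}/\ell_j$, that $\tau_0=2$, and that $|\tau_1|<1$. With $\nu=r^{m/2}$, we also have $|\tau_{j+1}|\le\sqrt r\,|\tau_j|$ and $|\tau_j|\ge c\nu$ for $j\le m$.

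**Lemma 5.** In either setting, if (15) holds and $p$ is large, there are data $(x_k,g_k,u_k)_{0\le k\le P}$ satisfying (7) with the steps (16) and with $u_0=u_P=0$. Writing $f_k=\frac12\langle g_k,x_k\rangle$, they have the following properties.

(a) For $k=1,2$ the data differ from the table in Example 1 by $o(1)$, and $g_1$ is real. For $3\le k\le p$ they are given by (8) with $T=T_*+o(1)$. Moreover $1/a\le g_p\le C9^pG$.

(b) For $1\le j\le m$,

$$\frac{x_{p+j}}{g_{p+j}}=1+o(r^m),\qquad\frac{g_{p+j}}{g_p}=(1+o(r^m))\prod_{l<j}(1+i\tau_l),\qquad\frac{f_{p+j}}{f_p}=\ell_j+o(r^m).$$

(c) $(x_P,g_P)=\lambda(x_0,g_0)$ with $0<\lambda<1$ and $\log(1/\lambda)\le C\Delta$. Also $f_0=F$, where

$$F=\begin{cases}f_p\big(1+4/\eta+(1-\sigma)q^m\big)&\text{in Setting I},\\ f_P+\alpha_{P-1}|g_{P-1}|^2&\text{in Setting II}.\end{cases}\tag{17}$$

*Proof.* *Step 1: the climb.* Define $T$ by $T^{2^{p-3}}=(15/a+1)/65$. Since $G\le1/a<G/\sigma$, we have $T\to T_*$. Use (8) for $3\le k\le p$. Then

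$$u_p=\frac{15}{8a},\qquad x_p=\Big(1+\frac i8\Big)g_p,\qquad g_p=248\cdot65^{(p-3)/2}\,\frac{T_p}T,$$

which gives the bounds on $g_p$. The remaining data will depend continuously on a complex parameter $\zeta$ with $|\zeta|\le1/g_p\le h$. At the end we arrange $\zeta=1/g_0$.

*Step 2: the first iterates.* Put $g_2=1-16i$, $g_1=-s$ with $s$ real, and $u_1=\operatorname{Im}(\zeta g_1)$. For $k=2$ and $k=1$, the second equation in (7) reads

$$u_3=\frac{3968-9u_2}{257},\qquad u_2=\frac{16}s+(1+s)\operatorname{Im}\zeta.$$

The first equation determines $u_2=16+o(1)$. By the implicit function theorem, the second has a solution $s=1+o(1)$ that is continuous in $\zeta$. The first equation in (7) then determines $x_2$ and $x_1$ backward from $x_3$. This proves (a).

*Step 3: the zigzag.* Set $u_{p+j}=\tau_j/\alpha_{p+j}$ for $1\le j<m$, and $u_P=0$. For $p\le k<P$ we then have

$$|u_{k+1}/u_k|\le h,\qquad1/u_k=O(h),\qquad|\alpha_ku_k|\le2.$$

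We choose the ratios $w_k=x_k/g_k$. These determine $x_{k+1}$ by (7), and then $g_{k+1}=x_{k+1}/w_{k+1}$. The second equation in (7) becomes

$$u_k+u_{k+1}=\operatorname{Re}\frac{(u_k-i)w_k+i\alpha_k(1+u_k^2)}{w_{k+1}}.\tag{18}$$

Prescribe $w_P=1+\zeta x_1=1+O(h)$. For $k=P-1$, equation (18) says $\operatorname{Re}(B_{P-1}w_{P-1})=1$, where

$$B_{P-1}=\frac{1-i/u_{P-1}}{w_P\big[1-\alpha_{P-1}(u_{P-1}+1/u_{P-1})\operatorname{Re}(i/w_P)\big]}=1+O(h).$$

Put $B_k=1$ for $p\le k<P-1$. We seek $w_k=(1+ib_k)/B_k$ for $p\le k<P$, with $b_k$ real and $b_p=1/8$. Then (18) holds automatically for $k=P-1$. For $k=p+j\le P-2$, it is the quadratic equation

$$b_{k+1}^2-b_{k+1}\operatorname{Im}E_k+1-\operatorname{Re}E_k=0,\tag{19}$$

where, as long as $|b_k|\le1$,

$$E_k:=B_{k+1}\frac{(u_k-i)(1+ib_k)+i\alpha_k(1+u_k^2)}{u_k+u_{k+1}}=1+i(b_k+\alpha_ku_k)+O(h).$$

Assume inductively that $|b_k|\le1$ and $|b_k+\alpha_ku_k-\tau_j|\le|\tau_j|/4$. This holds for $j=0$, because $1/8+15/8=\tau_0$. Then $|\operatorname{Im}E_k|\ge c\nu$, while $1-\operatorname{Re}E_k=O(h)=o(\nu^2)$.

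So (19) has two real roots of different modulus. Take the one of smaller modulus. It is continuous in $\zeta$ and satisfies

$$|b_{k+1}|\le\frac{2|1-\operatorname{Re}E_k|}{|\operatorname{Im}E_k|}\le\frac{Ch}\nu,$$

with $C$ independent of $j$. Since $h/\nu=o(\nu)$, the induction continues.

Consequently $w_k=1+O(h/\nu)$ for $p<k\le P$. For $k=p+j<P$,

$$\frac{g_{k+1}}{g_k}=\frac{w_k-\alpha_k+i\alpha_ku_k}{w_{k+1}}=(1+i\tau_j)\big(1+O(h/\nu)\big).$$

As $m\nu$ is bounded, $mh/\nu\le m\nu^3/p=o(r^m)$. Multiplying these ratios proves (b), uniformly in $\zeta$.

*Step 4: closing the orbit.* Define $F$ by (17) and put $\lambda=\sqrt{f_P/F}$. In Setting I, $\ell_m=1+4(1-q^m)/\eta$. In Setting II, $\alpha_{P-1}=a/h\le Cp/G$. In both settings, (b) gives $1<F/f_P\le1+C\Delta$.

Since $|g_P|\ge g_p$, the continuous map $\zeta\mapsto\lambda/g_P$ sends the disc $|\zeta|\le1/g_p$ into itself. By Brouwer's theorem it has a fixed point, which is nonzero. At that point set

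$$g_0=1/\zeta,\qquad x_0=g_0+x_1=w_Pg_0,\qquad u_0=0.$$

Then (7) holds for $k=0$, by the choice of $u_1$. Also $g_P=\lambda g_0$, $x_P=\lambda x_0$ and $f_0=f_P/\lambda^2=F$. □

**Lemma 6.** Under the conditions of Lemma 5, there is $f\in\mathcal F_{\mu_0,L_0}$, homogeneous of degree two, on which N3TCG started at $x_0$ generates those data and continues with $x_{k+P}=\lambda x_k$. For all $k$,

$$\frac{|g_k|}{|g_0|}\ge\frac{\exp(-C\Delta k/P)}{10^pG}.\tag{20}$$

Moreover $g_k^Td_{k-1}>0$ and $g_k^Ty_{k-1}>0$ for all $k\ge1$.

*Proof.* *Step 1: interpolation.* We take $f(x)=f^0(x)+\frac12|x|^2\psi(\arg x)$. The added term has gradient $x(\psi+i\psi'/2)$. So at $\arg x_k$ we need

$$\psi+i\psi'/2=e_k:=\frac{g_k-\nabla f^0(x_k)}{x_k}.$$

For $3\le k\le p$ we have $e_k=0$, and the points lie on two fixed rays outside $S$. For $k=1,2$ we have $e_k=o(1)$, and the arguments tend to two distinct angles in the third quadrant.

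For $1\le j\le m$, Lemma 5(b) gives $\arg x_{p+j}=\sum_{l<j}\arctan\tau_l+o(r^m)$. These alternating sums lie in $[\arctan2-\pi/4,\ \arctan2]$, which is contained in $(\pi/10,2\pi/5)$. The $j$th sum differs from every later one by at least

$$\arctan|\tau_j|-\arctan|\tau_{j+1}|\ge(1-\sqrt r)|\tau_j|/5\ge c\nu.$$

Thus these points lie inside $S$, their arguments are $c\nu$-separated, and $e_{p+j}=o(\nu^2)$.

For $k=1,2$ and $p<k\le P$, multiply the affine function $\operatorname{Re}e_k+2(\vartheta-\arg x_k)\operatorname{Im}e_k$ of $\vartheta$ by a smooth cutoff equal to $1$ near $\arg x_k$. Use a small fixed width for $k=1,2$ and width $c\nu$ otherwise, so that the supports are disjoint and avoid the two fixed rays. Let $\psi$ be the sum.

Then $\|\psi\|_{C^2}=o(1)$, so $\nabla^2f-\nabla^2f^0=o(1)$ uniformly away from $0$. Since $f$ is $C^1$ everywhere, $f\in\mathcal F_{\mu_0,L_0}$. By homogeneity and Euler's identity, $\nabla f(x_k)=g_k$ and $f(x_k)=f_k$ for $0\le k\le P$. Lemma 5 also gives

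$$f_1<f_2<\dots<f_P<F,\qquad\tfrac12<|g_1|<|g_2|<\dots<|g_P|<|g_0|.\tag{21}$$

*Step 2: the line search.* We show that backtracking returns (16) for $0\le k<P$, provided that $M_k=F$ in Setting I and $F\le M_k\le(1+o(1))F$ in Setting II.

For $k=0$ we have $f_1=o(F)$ and $|g_0|^2=(2+o(1))F$. The unit step is accepted because $\rho<1/2$. For $1\le k<p$ it is accepted because

$$f_{k+1}+\rho|g_k|^2\le2f_p<\eta F\le R_k.$$

Now let $k=p+j$, and measure values in units of $f_p$. Then $D_k=o(r^m)$ and $f_{k+1}=\ell_{j+1}+o(r^m)$. By convexity, every trial step longer than $\alpha_k$ gives a value at least

$$f_k+\frac{f_{k+1}-f_k}\sigma=\ell_{j+1}+4r^j\,\frac{1-\sigma}\sigma+o(r^m).\tag{22}$$

In Setting I, the identity $\eta+4+q\ell_j=\ell_{j+1}$ gives

$$R_k=\ell_{j+1}+\eta(1-\sigma)q^m+o(q^m).$$

So $\alpha_k$ is accepted, and (22) shows that all longer trials are rejected.

In Setting II, $R_k=5+4r+o(1)$. The step is accepted for $j=0$ because $\ell_1=5$, and for $j=1$ by (17). The bound (22) equals $5+8r/\sigma+o(1)$ for $j=0$ and $5+4r/\sigma+o(1)$ for $j=1$. Both exceed $R_k$.

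*Step 3: repetition.* Extend the orbit by $x_{k+P}=\lambda x_k$, repeating $\alpha_k$ and $u_k$ periodically. Since $u_P=u_0$, equations (7) continue to hold.

Let $k=lP+j$ with $0\le j<P$. The window defining $M_k$ contains the index $lP$. In Setting I it contains no earlier multiple of $P$, so (21) gives $M_k=\lambda^{2l}F$. In Setting II,

$$F\le\lambda^{-2l}M_k\le\lambda^{-2N}F=(1+o(1))F,$$

because $N\Delta\le1/p$. After rescaling, Step 2 therefore applies in every period. By induction, the extended orbit is the run of N3TCG.

By (21), $|g_k|\ge\frac12\lambda^{k/P}$. Together with $|g_0|\le C9^pG$, this proves (20).

For $2\le k\le P$, the two sign conditions follow from (21), by convexity and the Cauchy–Schwarz inequality. For $k=1$ they follow from $\langle g_1,g_0\rangle<0$, which holds because $g_1<0<\operatorname{Re}g_0$. Scaling extends them to all $k$. □

**Theorem 2.** Let $0<\mu\le\mu_0$, $L\ge L_0$, $\sigma\in(0,1)$ and $\rho\in(0,1/2)$.

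(a) If $0<\eta<1$, $N$ is large and $\varepsilon\le\exp(-CN^2)$, then
$$K(\varepsilon;N,\eta)\ge cN^{1+2\log_2q}\,q^{-N}\log(1/\varepsilon).$$

(b) If $N$ is large and $\varepsilon\le\exp(-C2^N)$, then
$$K(\varepsilon;N,1)\ge\exp(c2^N)\log(1/\varepsilon).$$

(c) If $\varepsilon$ is small and $\log_2\log(1/\varepsilon)+5\le N\le\varepsilon^{-1/5}$, then
$$K(\varepsilon;N,1)\ge\varepsilon^{-1/5}.$$

Each bound is realized with two variables and constant weights. The same lower bounds hold for MN3TCG, for all its admissible parameters.

*Proof.* Whenever Lemma 6 applies, (20) shows that the number of iterations is at least

$$\frac{cP}\Delta\,\log\frac1{10^pG\varepsilon}.\tag{23}$$

(a) Let $p$ be the least odd integer with $p\ge2\log_2N+p_1$, and let $m=N+1-p$. For large $N$ we have $(m+1)\log(1/h)\le CN^2$, with $C$ independent of $p_1$. On the other hand, $\log G\ge2^{p_1-3}N^2\log T_*$. So (15) holds for a sufficiently large constant $p_1$. Now $\log(10^pG)=O(N^2)$ and $1/\Delta\ge cN^{2\log_2q}q^{-N}$, and (23) gives the claim.

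(b) In Setting II we have $h\ge c/p$, so (15) holds for all large $p$. Take the largest odd $p\le N-1$. Then $P-1\le N\le G/p^2$ and $P/\Delta\ge G$. Since $\log G=\Theta(2^N)$, the claim follows from (23).

(c) Take the largest odd $p$ with $G\le\varepsilon^{-0.9}$. Increasing $p$ by two raises $G$ to the fourth power, so $G>\varepsilon^{-0.225}$. Also $p\le\log_2\log(1/\varepsilon)+4$. For small $\varepsilon$ it follows that $P-1\le N\le G/p^2$, and (23) is at least $cG\ge\varepsilon^{-1/5}$.

It remains to treat MN3TCG. Put $\Gamma_k=\|y_{k-1}\|-d_{k-1}^Ty_{k-1}$. When $\Gamma_k\ne0$ and $(g_k^Td_{k-1})(g_k^Ty_{k-1})\ge0$, rule (24) of [14] sets

$$t_k=\min\Big\{\bar t,\ \max\Big\{1,\ 1+2(\xi-1)\frac{g_{k-1}^Td_{k-1}}{\Gamma_k}\Big\}\Big\},$$

with parameters $\bar t\ge1$ and $\xi\in(0,1)$. By the signs in Lemma 6, this gives $t_k=1$ along our orbit whenever $\Gamma_k<0$.

Scaling $x_0$ scales the whole N3TCG run, so we may assume $\varepsilon\|g_0\|\ge L_0/\mu_0$. Until the tolerance is reached, $\|d_{k-1}\|\ge\|g_{k-1}\|>L_0/\mu_0$. Hence

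$$d_{k-1}^Ty_{k-1}\ge\frac{\mu_0}{L_0}\|d_{k-1}\|\|y_{k-1}\|>\|y_{k-1}\|.$$

Thus $\Gamma_k<0$, and the two methods generate the same iterates up to that time. □

**Remark 2.** By Lemma 6, $\beta_k^{LS}>0$ throughout these runs, and every step satisfies the weak Wolfe curvature condition. Neither truncating $\beta_k^{LS}$ at zero nor adding that condition removes the examples. By contrast, restarting N3TCG with $d_k=-g_k$ whenever $\|d_k\|>\bar U\|g_k\|$, for a fixed $\bar U\ge1$, gives the bound (14), which is linear in $N$.

## 5 Conclusions

With backtracking from the unit step, N3TCG converges linearly on every class $\mathcal F_{\mu,L}$. For $\mu\le\mu_0$, $L\ge L_0$ and $\rho<1/2$, formula (4) gives the asymptotic dependence of its worst-case cost on the memory. It is exact up to a constant factor for $0<\eta<1$, and up to a constant factor in the exponent for $\eta=1$. The eigenvalue-based parameter of MN3TCG does not avoid the lower bounds, although we have proved no matching upper bound for that method.

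These are worst-case statements in exact arithmetic. The hard functions depend on the parameters and are not twice differentiable at the minimizer, and we have not optimized $\mu_0$ or $L_0$. We do not know whether comparable growth in $N$ occurs on quadratic functions.
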